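# HARMLESS OVERPARAMETRIZATION AT EVERY DEPTH AND FOR EVERY INPUT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks with far more parameters than observations generalize when their weights are controlled in norm. Whether they generalize as well as possible is a harder question, because the best attainable rate depends on the input distribution and is rarely computable. We answer it without computing the rate. For ReLU networks of any depth, controlled by the Euclidean norm or the path norm of their weights, we show that every global minimizer is minimax optimal over the norm ball for each individual input distribution. At a fixed signal-to-noise ratio, the loss is a dimension-free factor, polynomial in the depth and in the logarithm of the sample size, plus an additive term that already appears in linear regression. The proof rests on a layerwise ridge–lasso duality and does not need the ball to be convex. We also show that in high dimension overparametrized weight decay can be polynomially suboptimal however it is tuned, and that projecting the inputs on principal components removes this harm for every distribution.

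## 1. Introduction

Modern neural networks are wide enough to fit random labels (Zhang et al., 2017), and yet they predict well. A classical explanation is that the size of the weights matters more than their number (Bartlett, 1998). This explains why the risk stays bounded as the width grows. It does not show that the extra width is free: a narrow network of well-chosen shape, or a different method altogether, might do much better on the same data.

Wang and Lin (2021) proposed to call overparametrization harmless when the regularized wide network is minimax optimal. For two-layer ReLU networks they used the fact that the ridge penalty acts as a group lasso to obtain a width-independent risk bound of order $\sqrt{\log n/n}$. They raised the corresponding optimality question for deep networks.

The usual approach would be to compute the minimax rate, compute the risk of the network, and compare the two. There are three obstacles.

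- Beyond two layers, the published bounds on the complexity of norm balls do not match, even for uniform inputs (Nakhleh and Nowak, 2026).
- Real inputs are not uniform. They may be clustered, anisotropic, or of different dimension at different scales, and a lower bound for uniform inputs says nothing about them.
- Beyond two layers the ridge penalty induces only a quasi-norm on functions (Ongie and Parhi, 2026), so the problem no longer reduces to a lasso.

In this work we compare the network with the best estimator directly. Let $\mathcal R_n^*$ be the minimax risk over a norm ball of depth-$L$ networks, for a given input distribution $\mu$ on the unit ball of $\mathbb R^d$. The competing estimators may know $\mu$. At a fixed signal-to-noise ratio, we prove that any least squares fit $\hat f$ over this ball, by a sufficiently wide network, satisfies

$$\sup_{f^*}\mathbb E\|\hat f-f^*\|_{L_2(\mu)}^2\ \lesssim\ L^2(\log n)^3\,\mathcal R_n^*+\mathcal R_n^{\rm lin}.\tag{1.1}$$

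Here $\mathcal R_n^{\rm lin}\lesssim d/n$ is the classical risk bound for norm-constrained *linear* regression on the same inputs. The constant does not depend on $\mu$, the dimension, the depth or the widths. Thus, up to the displayed factor, the worst-case price of unlimited width is at most the price of estimating one neuron.

The second term in (1.1) cannot be deleted. We exhibit a distribution with $\mathcal R_n^*\asymp n^{-1}$ on which two-layer weight decay has error at least of order $n^{-2/3}$ for every tuning parameter. However, a data-driven principal component step eliminates the term. The resulting single procedure is minimax optimal up to $L^2(\log n)^3$ for all distributions in all dimensions.

The mechanism is simple. Once the earlier layers are frozen, the ridge acts as a lasso on the last hidden layer. We may therefore subsample the neurons of that layer without leaving the norm ball. We halve the subsample repeatedly until one neuron remains, and round every intermediate network to the *same* finite net. The surviving neuron is the ReLU of a shallower network, so the argument can be repeated down to the linear model. Only the covering number at one scale is used, and the minimax risk itself controls that number.

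### 1.1. Related work

For two-layer networks with uniform inputs in fixed dimension $d$, the minimax rate over a norm ball is $n^{-(d+3)/(2d+3)}$ up to logarithms, and regularized networks attain it (Parhi and Nowak, 2023; Siegel and Xu, 2024; Yang and Zhou, 2024). For deep networks, Neyshabur, Tomioka and Srebro (2015), Golowich, Rakhlin and Shamir (2018), and Barron and Klusowski (2019) give width-independent bounds of order $n^{-1/2}$. Yu (2025) studies path-regularized multilayer regression and points out that such bounds need not be minimax over a fixed ball. Nakhleh and Nowak (2026) place the entropy exponent of the deep path-norm ball between $2d/(d+3)$ and $2$. Zhang and Wang (2023) obtain nearly optimal rates over Besov classes with a parallel architecture. These results do not compare a deep network with the minimax risk of the distribution at hand.

Such a comparison is not automatic. Least squares can be polynomially suboptimal, even over convex sets (Birgé and Massart, 1993; Chatterjee, 2014). Its risk involves covering numbers at all fine scales, whereas the minimax risk involves essentially one scale (Yang and Barron, 1999).

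The closest geometric result is due to Milman and Szarek (2000); see also Proposition 5 of Artstein, Milman and Szarek (2004). It bounds the local Gaussian width of one convex polytope by its covering number and its number of vertices, up to a cubed logarithm. One step of our recursion is an estimate of this kind for a union of polytopes, which is what the deep ridge penalty requires.

Several ingredients are borrowed. The halving device resembles arguments for approximately convex and quasi-linear maps (Hyers and Ulam, 1952; Kalton, 1978). The sampling step is Maurey's (Pisier, 1981; Barron, 1993). Peeling off layers by contraction is standard in the norm-based literature cited above. For linear models, Dhillon et al. (2013) observed that principal component regression can greatly outperform the ridge.

### 1.2. Organization of the paper

Section 2 defines the networks and the statistical model. Section 3 develops the layerwise duality and the resulting complexity bound. Section 4 states the optimality theorem, and Section 5 treats high-dimensional inputs. Section 6 discusses limitations. All proofs are in the Appendices.

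## 2. Preliminaries

### 2.1. Notations

We write $\sigma(t)=\max\{t,0\}$, and $\mathbb B^d$ for the Euclidean unit ball. For a function $f$, let $\|f\|$ be its $L_2(\mu)$ norm and let $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$. An $r$-net of a class is a set of functions that comes within distance $r$ of every member. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.2. Deep ReLU networks and the target function class

A depth-$L$ network with parameters $\theta=(W_1,\dots,W_L)$, where $W_L$ is a row vector, is

$$g(\theta;x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),\qquad x\in\mathbb B^d.$$

We consider two regularizers,

$$\nu_{\rm ridge}(\theta)=\Big(\frac1L\sum_{l=1}^L\|W_l\|_F^2\Big)^{L/2},\qquad \nu_{\rm path}(\theta)=|W_L|\cdots|W_2|\,\omega(W_1).$$

Absolute values are entrywise, and $\omega(W_1)$ is the vector of Euclidean row norms of $W_1$. For $L=2$ these are weight decay and the scaled variation norm of Wang and Lin (2021). Throughout, $\nu$ stands for either one.

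Let $\mathcal F_L$ be the set of depth-$L$ networks of any finite widths with $\nu(\theta)\le1$. In particular, $\mathcal F_1=\{\langle w,\cdot\rangle:\|w\|_2\le1\}$. Multiplying every layer by $t^{1/L}$ multiplies both $g$ and $\nu$ by $t$, so the networks with $\nu\le R$ form $R\mathcal F_L$. For the ridge, rescaling the layers shows that $\mathcal F_L$ is also described by the condition $\max_l\|W_l\|_F\le1$.

### 2.3. Model and assumptions

We observe $Y_i=f^*(X_i)+\varepsilon_i$ for $i=1,\dots,n$, under the following conditions.

**(C.1)** $f^*\in R\mathcal F_L$, where $L\ge2$ and $R>0$.

**(C.2)** Either the $X_i$ are i.i.d. from $\mu$ (*random design*), or they are deterministic and $\mu$ is their empirical distribution (*fixed design*). In both cases $\mu$ is supported on $\{x\in\mathbb B^d:x_d=1/\sqrt2\}$.

**(C.3)** The $\varepsilon_i$ are i.i.d. $N(0,\sigma_\varepsilon^2)$, independent of the design, with $0<\sigma_\varepsilon^2\le nR^2$.

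**(C.4)** Each hidden layer of the fitted network has at least $(n+1)^{L-1}$ units. For the ridge, $n^2+1$ units are also enough.

The constant coordinate in (C.2) supplies the biases; nothing else is assumed about $\mu$. Condition (C.4) is the overparametrized regime. It puts no upper limit on the widths.

We study global minimizers of

$$J_n(\theta;\lambda)=\frac1{2n}\sum_{i=1}^n\big(Y_i-g(\theta;X_i)\big)^2+\lambda\nu(\theta).$$

The *penalized estimator* minimizes $J_n(\theta;\lambda)$. The *constrained estimator* minimizes $J_n(\theta;0)$ subject to $\nu(\theta)\le R$; for the ridge, this constraint is a Euclidean ball in parameter space. In both cases we write $\hat f=g(\hat\theta;\cdot)$.

## 3. Ridge–lasso duality in deep networks

### 3.1. Layerwise equivalence to the lasso

At depth two the ridge ball is the convex hull of the signed neurons. Part (a) below is what remains of this fact at greater depth.

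**Proposition 3.1.** *For either regularizer and every $l\ge1$, the following hold.*

*(a) For each $f\in\mathcal F_{l+1}$ there is a finite set $A\subset\{\pm\sigma(u):u\in\mathcal F_l\}$ such that $f\in\operatorname{conv}A\subset\mathcal F_{l+1}$.*

*(b) If $|t|\le1$, then $t\mathcal F_l\subset\mathcal F_l$. If $l'>l$, then $\sigma(\mathcal F_l)\subset\mathcal F_{l'}$ and $\mathcal F_l\subset\mathcal F_{l'}-\mathcal F_{l'}$.*

*(c) For each $f\in\mathcal F_l$ and each finite measure $\pi$ on $\mathbb B^d\times\mathbb B^d$,*

$$\int\big(f(x)-f(x')\big)^2d\pi\le\sup_{\|w\|_2\le1}\int\langle w,x-x'\rangle^2d\pi .$$

*In particular, $|f|\le1$ on $\mathbb B^d$.*

The next statement shows that under (C.4) our estimators are optimal among networks of all widths. Results of this type are known (Rosset et al., 2007; Jacot et al., 2022), and we include a short proof.

**Proposition 3.2.** *For every depth-$L$ network there is one with the widths in (C.4) that has the same values at $X_1,\dots,X_n$ and no larger $\nu$.*

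### 3.2. Complexity control via subsampling

Fix arbitrary points $X_1,\dots,X_n\in\mathbb B^d$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian variables, and set

$$Z(f)=n^{-1/2}\sum_{i=1}^n\xi_if(X_i).$$

The following theorem bounds the amount of noise that a network can fit below the resolution of a given net.

**Theorem 3.1.** *Let $\mathcal N$ be an $r$-net of $\mathcal F_L$ in $\|\cdot\|_n$ with $|\mathcal N|\le e^k$, where $r>0$ and $k\ge1$. For every orthogonal projection $P$ of rank $j$ in $\mathbb R^d$,*

$$\mathbb E\sup_{\substack{f\in\mathcal F_L,\ q\in\mathcal N\\ \|f-q\|_n\le r}}|Z(f-q)|\ \le\ CL\log\Big(2+\frac1r\Big)\,r\sqrt k+2r\sqrt j+\Big(\frac1n\sum_{i=1}^n\|(I-P)X_i\|_2^2\Big)^{1/2}.$$

The last two terms come from the linear class $\mathcal F_1$. Unlike Dudley's entropy integral, the bound uses no covering number at any scale below $r$.

## 4. Optimal generalization rates

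Define the minimax risk for the given design by

$$\mathcal R_n^*=\inf_{\tilde f}\sup_{f^*\in R\mathcal F_L}\mathbb E\|\tilde f-f^*\|^2 .$$

The infimum is over all estimators, which may depend on $\mu$, $R$, $L$ and $\sigma_\varepsilon$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Sigma=\int xx^Td\mu$, and put

$$\mathcal R_n^{\rm lin}=\min_{0\le j\le d}\Big\{\frac{\sigma_\varepsilon^2j}{n}+R\sigma_\varepsilon\Big(\frac1n\sum_{i>j}\gamma_i\Big)^{1/2}\Big\}\ \le\ \frac{\sigma_\varepsilon^2d}{n}.$$

This is the local complexity bound for linear regression over a Euclidean ball (Bartlett, Bousquet and Mendelson, 2005). Finally, let $\kappa=1+R^2/\sigma_\varepsilon^2$ and $\Lambda=\log(en\kappa)$.

**Theorem 4.1.** *Assume (C.1)–(C.4), with either regularizer, and set*

$$\Delta_n=\begin{cases}\kappa\,\big(L^2\Lambda^3\,\mathcal R_n^*+\mathcal R_n^{\rm lin}\big)&\text{for random design},\\[2pt] L\Lambda^{3/2}\,\mathcal R_n^*+\mathcal R_n^{\rm lin}&\text{for fixed design}.\end{cases}$$

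*(a) Every constrained estimator satisfies*

$$\sup_{f^*\in R\mathcal F_L}\mathbb E\|\hat f-f^*\|^2\le C\Delta_n .$$

*(b) There is a universal $C_0$ such that, if $\lambda R\ge C_0\Delta_n$, then with probability at least $1-C/n$ every penalized estimator satisfies $\|\hat f-f^*\|^2\le C\lambda R$.*

The class contains constant functions, so $\mathcal R_n^*\ge c\sigma_\varepsilon^2/n$ (Lemma B.1). This gives a bound on the ratio to the minimax risk.

**Corollary 4.1.** *For every $\mu$, the maximum risk of the constrained estimator is at most $C\kappa(L^2\Lambda^3+d)\,\mathcal R_n^*$ in random design, and at most $C(L\Lambda^{3/2}+d)\,\mathcal R_n^*$ in fixed design.*

The constrained estimator uses no information about $\mu$. Nevertheless, whatever structure of the inputs makes the problem easier in the minimax sense, it exploits that structure to within these factors. The competitors include every narrow, pruned or sparse network whose architecture is chosen with knowledge of $\mu$.

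### 4.1. Suboptimality of the quadratic penalty

The power $L/2$ in $\nu_{\rm ridge}$ is immaterial for the constrained estimator. For the penalized estimator it cannot be dropped, because a deep network can interpolate noise at a small quadratic cost.

**Proposition 4.1.** *Let $L\ge3$ and $R=\sigma_\varepsilon=1$, take the fixed design $X_i=(i/n,1)/\sqrt2$, and assume (C.3) and (C.4). There is a constant function $f^*\in\mathcal F_L$, depending on $n$, with the following property. With probability tending to one, for every $\lambda\ge0$, every global minimizer of*

$$J_n(\theta;0)+\frac\lambda L\sum_l\|W_l\|_F^2$$

*satisfies $\|\hat f-f^*\|^2\ge c\,n^{-8/(L-2)}$.*

In this example $\mathcal R_n^*\le CL/\sqrt n$, by Lemma B.2 with the net $\{0\}$. The gap is therefore polynomial once $L>18$.

## 5. High-dimensional inputs

When $d$ is comparable to $n$, the term $\mathcal R_n^{\rm lin}$ can dominate. This reflects a real failure, which occurs already in two-layer networks.

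**Proposition 5.1.** *Let $L=2$, $R=\sigma_\varepsilon=1$ and $d=n+2$, and assume (C.3) and (C.4). For all large $n$ there are a random design $\mu$ with $\mathcal R_n^*\le C/n$ and a single neuron $f^*\in\mathcal F_2$ such that, with probability at least $3/4$,*

$$\|\hat f-f^*\|^2\ge c\,n^{-2/3}$$

*holds simultaneously for all $\lambda\ge0$ and all global minimizers of $J_n(\cdot\,;\lambda)$.*

At depth two the problem is convex in the fitted values. The conclusion therefore also covers the constrained estimator at every radius.

The failure is caused by many input directions of small variance, and it can always be repaired by discarding them. For $n\ge3$, take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$, and define $\hat f^{\rm pc}$ as follows.

1. From the first part, compute the projection $Q_j$ on the top $j$ eigenvectors of the sample second-moment matrix, for $0\le j\le\min\{d,n\}$.
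2. On the second part, fit the constrained estimator with inputs $Q_jX_i$. Call the resulting predictor $\hat f_j(x)=g(\hat\theta_j;Q_jx)$.
3. Let $\hat f^{\rm pc}$ be the $\hat f_j$ with the smallest squared error on the third part.

**Theorem 5.1.** *Assume (C.1)–(C.4) with random design and either regularizer. For every dimension $d$ and every $\mu$,*

$$\mathcal R_n^*\ \le\ \sup_{f^*\in R\mathcal F_L}\mathbb E\|\hat f^{\rm pc}-f^*\|^2\ \le\ C\kappa L^2\Lambda^3\,\mathcal R_n^* .$$

Only the input is compressed. All hidden layers remain arbitrarily wide.

## 6. Discussion

The two-layer theory suggests that overparametrization is harmless because training is a convex problem in disguise. Our results show that a weaker property suffices: the norm ball is stable under subsampling the neurons of its last hidden layer. The ridge has this property at every depth. It reduces the comparison with the minimax risk to the linear model, where the harm is real but can be removed.

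The results have three limitations. They concern global minimizers and do not address how to compute them. They are worst-case statements over a norm ball, so another estimator may do better at a particular target. Finally, we do not claim that the powers of $L$ and $\Lambda$, or the factor $\kappa$ in random design, are optimal.

## APPENDIX A: DUALITY AND COMPLEXITY RESULTS

**Proof of Proposition 3.1.** (a) For the ridge, write $f=\sum_ia_i\sigma(\langle w_i,h(x)\rangle)$. Here $h$ is the output of the first $l-1$ layers, with $h(x)=x$ if $l=1$, and every layer has Frobenius norm at most one. Drop the units with $a_iw_i=0$, and set

$$u_i=\langle w_i,h\rangle/\|w_i\|_2\in\mathcal F_l,\qquad A=\{0\}\cup\{\operatorname{sign}(a_i)\sigma(u_i)\}_i .$$

By the Cauchy–Schwarz inequality, $\sum_i|a_i|\|w_i\|_2\le1$, so $f\in\operatorname{conv}A$.

Conversely, let $p_i\ge0$ with $\sum_ip_i\le1$. Keep $h$, and use the weights $\operatorname{sign}(a_i)\sqrt{p_i}$ and $\sqrt{p_i}\,w_i/\|w_i\|_2$. This realizes $\sum_ip_i\operatorname{sign}(a_i)\sigma(u_i)$ with all Frobenius norms at most one.

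For the path norm, write $f=\sum_ia_i\sigma(g_i)$, where the subnetwork $g_i$ has path norm $\nu_i$. The path norm of $f$ is $\sum_i|a_i|\nu_i$, and $g_i=0$ when $\nu_i=0$. Both inclusions follow with $u_i=g_i/\nu_i$.

(b) For the first claim, scale the last layer. For the second, append layers of width one and weight one, and use $\sigma\circ\sigma=\sigma$. For the third, use $u=\sigma(u)-\sigma(-u)$.

(c) The bound holds for $l=1$. The square root of its left side is a seminorm in $f$ that does not increase under $f\mapsto\sigma(f)$. Induction using (a) proves it for all $l$. Taking $\pi$ to be the point mass at $(x,0)$ gives $|f(x)|\le\|x\|_2$. ∎

**Proof of Proposition 3.2.** Consider hidden layer $l$, followed by a layer of width $m_{l+1}$. Let unit $i$ have outgoing column $a_i$ and values $h_i\in\mathbb R^n$ on the sample. Multiply its incoming and outgoing weights by $\sqrt{t_i}$, where $t_i\ge0$.

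The preactivations of the next layer become $T(t)=\sum_it_ia_ih_i^T$. The cost, namely $\sum_l\|W_l\|_F^2$ or $\nu_{\rm path}$, is affine in $t$. By Carathéodory's theorem for cones, some $t\ge0$ with at most $nm_{l+1}+1$ nonzero entries gives the same $T$ and the same cost as $t=\mathbf 1$. Applying this for $l=L-1,\dots,1$ leaves $m_l\le(n+1)^{L-l}$ units.

For the ridge, first project every $a_i$ on the column space of $T(\mathbf 1)$, which has dimension at most $n$. This preserves $T(\mathbf 1)$ and does not increase the cost. The matrices $a_ih_i^T$ then lie in a space of dimension at most $n^2$, so $n^2+1$ units suffice. Finally, pad the layers with zero units. ∎

**Proof of Theorem 3.1.** Write $w(T)=\mathbb E\sup_{f\in T}Z(f)$. This quantity is invariant under translation and reflection of $T$, and $w(\sigma(T))\le w(T)$ by the Sudakov–Fernique inequality. By Gaussian concentration, if $T_1,\dots,T_N$ lie in the centered $\|\cdot\|_n$-ball of radius $\rho$, then

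$$w\Big(\bigcup_iT_i\Big)\le\max_iw(T_i)+\rho\sqrt{2\log N}.\tag{A.1}$$

Put $\rho=2r$, $\mathcal N_L=\mathcal N$, and $\mathcal N_l=\mathcal N-\mathcal N$ for $l<L$. By Proposition 3.1(b), each $\mathcal N_l$ is a $\rho$-net of $\mathcal F_l$ with at most $e^{2k}$ elements. Define

$$\phi_l=\max_{q\in\mathcal N_l}w\big(\{f\in\mathcal F_l:\|f-q\|_n\le\rho\}\big),$$

ignoring empty sets. By (A.1), the expectation in the theorem is at most $\phi_L+C\rho\sqrt k$. We bound $\phi_{l+1}-\phi_l$ in Steps 1–3, and $\phi_1$ in Step 4.

*Step 1: two random quantities.* Fix $l<L$, and let

$$S=\sup\big\{|Z(\sigma(u)-\sigma(q))|:\ u\in\mathcal F_l,\ q\in\mathcal N_l,\ \|u-q\|_n\le\rho\big\}.$$

Apply the contraction inequality for each $q$ and each sign, and then (A.1). This gives $\mathbb ES\le\phi_l+C\rho\sqrt k$.

Next let $\mathcal M=\mathcal N_{l+1}\cup\sigma(\mathcal N_l)\cup(-\sigma(\mathcal N_l))$ and

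$$\mathcal D=\{(q_1+q_2)/2-q_3:\ q_1,q_2,q_3\in\mathcal M\}.$$

Let $\Gamma\ge0$ be the smallest number such that $Z(v)\le\Gamma\|v\|_n$ for all $v\in\mathcal D$. Since $|\mathcal D|\le27e^{6k}$, we have $\mathbb E\Gamma\le C\sqrt k$.

*Step 2: halving.* Fix a realization of $\xi$, a function $f\in\mathcal F_{l+1}$, and its set $A$ from Proposition 3.1(a). We claim that for every average $h$ of $2^t$ elements of $A$, repetitions allowed, there is $q_h\in\mathcal M$ with

$$\|h-q_h\|_n\le\rho,\qquad Z(h-q_h)\le S+2t\rho\,\Gamma .\tag{A.2}$$

If $t=0$, then $h=\pm\sigma(u)$ for some $u\in\mathcal F_l$. Take $q_h=\pm\sigma(q)$, where $q\in\mathcal N_l$ is within $\rho$ of $u$.

If $t\ge1$, write $h=(h_1+h_2)/2$, where $h_1$ and $h_2$ are averages of $2^{t-1}$ elements. Because $h\in\operatorname{conv}A\subset\mathcal F_{l+1}$, some $q_h\in\mathcal N_{l+1}$ is within $\rho$ of $h$. Then

$$h-q_h=\tfrac12(h_1-q_{h_1})+\tfrac12(h_2-q_{h_2})+v,\qquad v=\tfrac12(q_{h_1}+q_{h_2})-q_h\in\mathcal D .$$

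This identity shows that $\|v\|_n\le2\rho$, so $Z(v)\le2\rho\Gamma$. Claim (A.2) follows by induction.

*Step 3: sampling.* Let $J\ge0$ be the least integer with $2^{-J}\le\rho^2$, so that $J\le C\log(2+1/r)$. Let $h$ be the average of $2^J$ independent draws from a distribution on $A$ with mean $f$. Write $\mathbb E'$ for expectation over these draws. The elements of $A$ are bounded by one, so $\mathbb E'\|h-f\|_n^2\le2^{-J}\le\rho^2$.

Suppose that $q\in\mathcal N_{l+1}$ and $\|f-q\|_n\le\rho$. Then $q_h-q\in\mathcal D$ and $\mathbb E'\|q_h-q\|_n\le3\rho$. By linearity of $Z$ and (A.2),

$$Z(f-q)=\mathbb E'Z(h-q_h)+\mathbb E'Z(q_h-q)\le S+(2J+3)\rho\,\Gamma .$$

The right side does not depend on $f$ or $A$. Taking the supremum over $f$ and the expectation over $\xi$ gives

$$\phi_{l+1}\le\phi_l+C\log(2+1/r)\,r\sqrt k .\tag{A.3}$$

*Step 4: the linear class.* Let $\mathbf X$ have rows $X_i^T/\sqrt n$, and identify $q$ with the vector $(q(X_i)/\sqrt n)_i$. Let $\Pi$ be the orthogonal projection on the range of $\mathbf XP$, which has rank at most $j$. Then

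$$\langle\xi,\mathbf Xw-q\rangle=\langle\Pi\xi,\mathbf Xw-q\rangle+\langle(I-\Pi)\xi,\mathbf X(I-P)w\rangle-\langle(I-\Pi)\xi,q\rangle .$$

Take the supremum over $\|w\|_2\le1$ with $\|\mathbf Xw-q\|_2\le\rho$. The last term does not depend on $w$ and has mean zero. Hence $\phi_1\le\rho\sqrt j+\|\mathbf X(I-P)\|_F$. Summing (A.3) over $l<L$ completes the proof. ∎

## APPENDIX B: GENERALIZATION RESULTS

Dividing the responses and $\lambda$ by $R$, we assume from now on that $R=1$. We write $s=\sigma_\varepsilon$, so that $\kappa=1+s^{-2}$.

The first lemma converts a small minimax risk into a small net. It is the usual Fano argument, combined with the fact that $\mathcal F_L$ is star-shaped.

**Lemma B.1.** *In either design, $\mathcal R_n^*\ge cs^2/n$. Let $r=4\sqrt{\mathcal R_n^*}$. Then $\log(2+1/r)\le C\Lambda$, and $\mathcal F_L$ has an $r$-net $\mathcal N\subset\mathcal F_L$ in $L_2(\mu)$ with*

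$$k_0:=\max\{\log|\mathcal N|,\log(en)\}\le C\Lambda\,n\mathcal R_n^*/s^2 .$$

**Proof.** The Kullback–Leibler divergence between the laws of the data under $f$ and $f'$ is $n\|f-f'\|^2/(2s^2)$. By (C.2), (C.3) and Proposition 3.1(b), the class contains the constants $0$ and $s/\sqrt{2n}$ on the support of $\mu$. Le Cam's two-point bound gives $\mathcal R_n^*\ge cs^2/n$, and the bound on $\log(2+1/r)$ follows.

Let $T\subset\mathcal F_L$ be a finite set that lies in a ball of radius $2r$ and has pairwise distances greater than $r$. Take an estimator with maximum risk at most $2\mathcal R_n^*$, and round it to the nearest point of $T$. By Markov's inequality, it misidentifies a member of $T$ with probability at most $8\mathcal R_n^*/r^2=1/2$. Under the uniform prior on $T$, the mutual information is at most $2nr^2/s^2$. Fano's inequality therefore gives

$$\log|T|\le4nr^2/s^2+2\log2\le Cn\mathcal R_n^*/s^2=:K .$$

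Let $N_i$ be the least size of an $r$-net of $2^{-i}\mathcal F_L$ contained in that set. Then $N_i=1$ once $2^{-i}\le r$.

For $i\ge1$, doubling such a net covers $2^{-(i-1)}\mathcal F_L\subset\mathcal F_L$ by $N_i$ balls of radius $2r$. Taking a maximal $r$-separated subset within each ball shows that $N_{i-1}\le e^KN_i$. Hence $\log N_0\le C\Lambda K$. Since $n\mathcal R_n^*/s^2\ge c$, the term $\log(en)$ obeys the same bound. ∎

The next lemma is an oracle inequality. To cover Theorem 5.1, we allow the network to receive the inputs $QX_i$ for a fixed orthogonal projection $Q$. Put $\mathcal F=\{f(Q\,\cdot):f\in\mathcal F_L\}$.

**Lemma B.2.** *Let $f^*$ be any measurable function with $|f^*|\le1$, and let $f_0\in\mathcal F$. Let $\mathcal N\subset\mathcal F$ be an $r$-net of $\mathcal F$ in $L_2(\mu)$, and let $k\ge\max\{1,\log|\mathcal N|\}$. For an orthogonal projection $P$ of rank $j$, set*

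$$\tau^2=\int\|(I-P)Qx\|_2^2\,d\mu,\qquad a=\frac{L\log(2+1/r)\sqrt k+\sqrt j}{\sqrt n},$$

$$\delta=\begin{cases}r^2+(1+s^2)a^2+(1+s)\tau/\sqrt n&\text{for random design},\\ sra+s\tau/\sqrt n+s^2k/n&\text{for fixed design}.\end{cases}$$

*With probability at least $1-Ce^{-k}$, the following hold.*

*(i) Every constrained estimator satisfies $\|\hat f-f^*\|^2\le C(\|f_0-f^*\|^2+\delta)$.*

*(ii) If $f^*=f_0$ and $\lambda\ge C_1\delta$, for a universal $C_1$, then every penalized estimator satisfies $\|\hat f-f^*\|^2\le C\lambda$.*

**Proof.** We use the following concentration inequality for self-bounding functions (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). If $V=\sup_h\sum_ih(X_i)$ over a separable class of $[0,1]$-valued functions, then

$$\mathbb P(V>2\,\mathbb EV+2k)\le e^{-k}.\tag{B.1}$$

*Step 1: the empirical radius of the net.* Define

$$\mathcal E=\{f-q:\ f\in\mathcal F,\ q\in\mathcal N,\ \|f-q\|\le r\},\qquad\hat r=\max\Big\{r,\ \sup_{v\in\mathcal E}\|v\|_n\Big\},$$

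and let $\hat\tau$ be the empirical version of $\tau$. Given the design, $\mathcal N$ is an $\hat r$-net in $\|\cdot\|_n$. Theorem 3.1, applied at the points $QX_i$, gives

$$n^{-1/2}\,\mathbb E_\xi\sup_{v\in\mathcal E}|Z(v)|\le Ca\hat r+\hat\tau/\sqrt n .\tag{B.2}$$

In fixed design, $\hat r=r$ and $\hat\tau=\tau$.

In random design, note that $|v|\le2$ on $\mathcal E$. Apply symmetrization, then the contraction inequality for $t\mapsto t^2$ on $[-2,2]$, and bound the Rademacher average by the Gaussian one. With (B.2), this yields

$$\mathbb E\hat r^2\le r^2+\mathbb E\sup_{v\in\mathcal E}\big(\|v\|_n^2-\|v\|^2\big)\le r^2+Ca\,(\mathbb E\hat r^2)^{1/2}+C\tau/\sqrt n .$$

Solving this inequality gives $\mathbb E\hat r^2\le C(r^2+a^2+\tau/\sqrt n)$. Now use (B.1) and $k/n\le a^2$. Outside an event of probability $3e^{-k}$,

$$\hat r^2\le C\Big(r^2+a^2+\frac\tau{\sqrt n}\Big),\qquad\frac{\hat\tau}{\sqrt n}\le C\Big(\frac\tau{\sqrt n}+a^2\Big),\qquad\|f_0-f^*\|_n^2\le2\|f_0-f^*\|^2+\frac{8k}n .\tag{B.3}$$

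*Step 2: the noise.* Take $\xi_i=\varepsilon_i/s$ and let $\Omega=\sup_{v\in\mathcal E}|Z(v)|$. Let $\Gamma$ be the largest norm of the projection of $\xi$ on the span of the sample values of $q$ and $f_0$, over $q\in\mathcal N$.

By Gaussian concentration and a union bound, outside an event of probability $2e^{-k}$ we have $\Omega\le\mathbb E_\xi\Omega+\hat r\sqrt{2k}$ and $\Gamma^2\le4k$. Put

$$b=s\Gamma/\sqrt n,\qquad B=s(\Omega+\hat r\Gamma)/\sqrt n .$$

Then $b^2\le4s^2k/n$, and $B\le Cs(a\hat r+\hat\tau/\sqrt n)$ by (B.2). In random design we also use $sa\hat r\le s^2a^2+\hat r^2$ and (B.3). In both designs we conclude that

$$B+2b^2\le C\delta .\tag{B.4}$$

*Step 3: the basic inequality.* Write $\hat\nu=\nu(\hat\theta)$ and $\hat f=\hat\nu\bar f$ with $\bar f\in\mathcal F$. Choose $q\in\mathcal N$ with $\bar f-q\in\mathcal E$. Then

$$\hat f-f_0=\hat\nu(\bar f-q)+(\hat\nu q-f_0),\qquad\|\hat\nu q-f_0\|_n\le\|\hat f-f_0\|_n+\hat\nu\hat r .$$

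It follows that $sZ(\hat f-f_0)/\sqrt n\le b\|\hat f-f_0\|_n+\hat\nu B$.

Let $D=\|\hat f-f^*\|_n$ and $D_0=\|f_0-f^*\|_n$. By Proposition 3.2 we may compare $\hat\theta$ with a network representing $f_0$, taking $\lambda=0$ in the constrained case. This gives

$$\tfrac12D^2+\lambda\hat\nu\le\tfrac12D_0^2+\lambda+b(D+D_0)+\hat\nu B,$$

and hence

$$\tfrac14D^2+\lambda\hat\nu\le D_0^2+2b^2+\lambda+\hat\nu B .\tag{B.5}$$

In case (i), $\lambda=0$ and $\hat\nu\le1$, so $D^2\le4D_0^2+C\delta$. In case (ii), $D_0=0$, and (B.4) gives $\lambda\ge2(B+2b^2)$ for large enough $C_1$. Then $D^2\le6\lambda$ and $\hat\nu\le3$. This completes the proof for fixed design.

*Step 4: the population norm.* The functions $v=3q-f^*$, $q\in\mathcal N$, are bounded by $4$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-e^{-k}$ they all satisfy $\|v\|^2\le2\|v\|_n^2+Ck/n$.

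In both cases $\hat f/3\in\mathcal F$, so $\hat f/3-q\in\mathcal E$ for some $q\in\mathcal N$. Therefore

$$\|\hat f-f^*\|\le3r+\|3q-f^*\|\le3r+\sqrt2\,(D+3\hat r)+C\sqrt{k/n}.$$

Combining this with (B.3) and Step 3 proves the lemma. ∎

**Proof of Theorem 4.1.** Take $r$, $\mathcal N$ and $k_0$ from Lemma B.1. Apply Lemma B.2 with $Q=I$, $f_0=f^*$ and $k=tk_0$, where $t\ge1$. Let $P$ project on the top $j$ eigenvectors of $\Sigma$, with $j$ attaining the minimum in $\mathcal R_n^{\rm lin}$. Then $s^2j/n+s\tau/\sqrt n=\mathcal R_n^{\rm lin}$, and Lemma B.1 gives

$$\frac{s^2k}n\le Ct\Lambda\mathcal R_n^*,\qquad sa\le CL\Lambda^{3/2}\sqrt{t\mathcal R_n^*}+s\sqrt{j/n}.$$

In fixed design, use $rs\sqrt{j/n}\le r^2+s^2j/n$. In random design, use $1+s^2=\kappa s^2$ and $1+s\le2\kappa s$. In both cases, $\delta\le Ct\Delta_n$.

For the constrained estimator we obtain

$$\mathbb P\big(\|\hat f-f^*\|^2>Ct\Delta_n\big)\le Ce^{-tk_0}\quad\text{for all }t\ge1 .$$

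Integrating over $t$ proves (a). Taking $t=1$ and using $k_0\ge\log n$ proves (b). ∎

**Proof of Theorem 5.1.** The first inequality is the definition of $\mathcal R_n^*$. For the second, take $r$, $\mathcal N$ and $k_0$ from Lemma B.1, for the full sample size $n$.

*Step 1: there are few large eigenvalues.* Let $j_*$ be the number of $\gamma_i$ exceeding $16r^2$. Then $\mathcal F_1$ contains a $j_*$-dimensional $L_2(\mu)$-ball of radius $4r$. By Proposition 3.1(b), $\mathcal F_1$ is covered by $e^{2k_0}$ balls of radius $2r$. Comparing volumes gives $2^{j_*}\le e^{2k_0}$, so $j_*\le3k_0$.

Put $j=\min\{j_*,n\}$, with the convention $\gamma_{d+1}=0$. Since $\operatorname{tr}\Sigma\le1$, we have $\gamma_{j+1}\le16r^2+1/n$.

*Step 2: the projection loses little.* We use an inequality of Oliveira (2010, Lemma 1). If $V_1,\dots,V_N$ are i.i.d. vectors with $\|V_i\|_2^2\le M$ and $\|\mathbb EV_1V_1^T\|_{\rm op}\le1$, then

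$$\mathbb P\Big(\Big\|\frac1N\sum_iV_iV_i^T-\mathbb EV_1V_1^T\Big\|_{\rm op}>\frac12\Big)\le4N^2e^{-cN/M}.$$

Apply it on the first part of the sample to $V_i=(\Sigma+\eta I)^{-1/2}X_i$, with $\eta=C\log(en)/n$ and $M=1/\eta$. With probability at least $1-1/n$, the sample second-moment matrix $\hat\Sigma$ satisfies

$$\tfrac12(\Sigma-\eta I)\preceq\hat\Sigma\preceq\tfrac12(3\Sigma+\eta I).$$

Let $\hat\gamma_i$ be the eigenvalues of $\hat\Sigma$. On this event, every unit vector $v$ with $Q_jv=0$ satisfies

$$v^T\Sigma v\le2\hat\gamma_{j+1}+\eta\le3\gamma_{j+1}+2\eta .$$

Set $f_0=f^*(Q_j\,\cdot)$. Proposition 3.1(c), with $\pi$ the law of $(X,Q_jX)$, gives

$$\|f_0-f^*\|^2\le3\gamma_{j+1}+2\eta\le C\kappa\Lambda\mathcal R_n^* .$$

Here we used $1/n\le\kappa s^2/n\le C\kappa\mathcal R_n^*$.

*Step 3: the fit.* Condition on the first part of the sample. Replacing $W_1$ by $W_1Q_j$ does not increase $\nu$. Hence $\mathcal F=\{f(Q_j\,\cdot):f\in\mathcal F_L\}$ is a subset of $\mathcal F_L$, and it contains a $2r$-net of itself of size at most $|\mathcal N|$.

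Apply Lemma B.2(i) on the second part, with $P=Q=Q_j$ and $k=k_0$. Now $\tau=0$ and $j\le3k_0$. With probability at least $1-C/n$,

$$\|\hat f_j-f^*\|^2\le C\kappa L^2\Lambda^3\mathcal R_n^* .$$

*Step 4: the selection.* Condition on the first two parts. There are at most $n+1\le e^{k_0}$ candidates $\hat f_i$, each bounded by one. Let $Z$ and $\|\cdot\|_n$ now refer to the third part.

With probability at least $1-C/n$, we have $Z(\hat f_i-\hat f_j)\le2\sqrt{k_0}\,\|\hat f_i-\hat f_j\|_n$ for all $i$. The derivation of (B.5), with $\lambda=B=0$, then gives

$$\|\hat f^{\rm pc}-f^*\|_n^2\le4\|\hat f_j-f^*\|_n^2+Cs^2k_0/n .$$

By Chernoff bounds, with probability at least $1-C/n$, the empirical and population squared errors of every candidate agree up to a factor $2$ and an additive $Ck_0/n$. Thus

$$\|\hat f^{\rm pc}-f^*\|^2\le C\|\hat f_j-f^*\|^2+C\kappa\Lambda\mathcal R_n^* .$$

The loss never exceeds $4$, so the exceptional events contribute at most $C/n\le C\kappa\mathcal R_n^*$ to the risk. ∎

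## APPENDIX C: PROOFS OF THE LOWER BOUNDS

**Proof of Proposition 4.1.** The penalty equals $\lambda\nu_{\rm ridge}^{2/L}$. Let $f^*\equiv t$ on the design, where $0<t\le1/2$. Work on the event $3/4\le\|\varepsilon\|_n\le2$, whose probability tends to one.

The piecewise linear interpolant $h$ of the data lies in $Cn^2\mathcal F_2$, since its changes of slope sum to at most $4n\sum_i|Y_i|$. Pass $\sigma(h)$ and $\sigma(-h)$ through $2\times2$ identity layers and balance the layer norms. This gives a depth-$L$ interpolant with $\nu_{\rm ridge}\le C2^{L/2}n^2$, whose objective value is at most $C\lambda n^{4/L}$.

Suppose that a minimizer satisfies $\|\hat f-f^*\|_n\le t/2$. Then $\|Y-\hat f\|_n\ge1/2$, and comparison with the interpolant gives $\lambda\ge cn^{-4/L}$.

Also $\nu_{\rm ridge}(\hat\theta)\ge\|\hat f\|_n\ge t/2$. Comparison with $\theta=0$ therefore gives

$$\lambda(t/2)^{2/L}\le\|Y\|_n\|\hat f\|_n\le Ct .$$

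The two inequalities force $t\ge c_1n^{-4/(L-2)}$, with a universal $c_1\in(0,1]$ because $L/(L-2)\le3$. Choosing $t=\tfrac12c_1n^{-4/(L-2)}$ gives a contradiction. ∎

**Proof of Proposition 5.1.** At depth two, $\nu_{\rm ridge}\ge\nu_{\rm path}$, with equality after rescaling each unit. Minimizers for the ridge are therefore minimizers for the path norm, and we may take $\nu=\sum_k|a_k|\|w_k\|_2$.

Let $\rho=n^{-1/3}/15$. In terms of the standard basis, define the points

$$o=e_{n+2}/\sqrt2,\qquad z=o+\rho\,e_{n+1},\qquad p_j=o+e_j/\sqrt2\quad(1\le j\le n).$$

Let $\mu$ put mass $1/3$ on each of $o$ and $z$, and mass $1/(3n)$ on each $p_j$. Take $f^*(x)=\sigma(x_{n+1})$, which equals $\rho$ at $z$ and vanishes at the other points.

*The minimax risk.* By Proposition 3.1(c), every $f\in\mathcal F_2$ satisfies $\sum_j(f(p_j)-f(o))^2\le1/2$. Predict at $z$ by the mean response $\bar Y_z$ observed there, and everywhere else by $\bar Y_o$, using zero for an empty mean. This estimator has risk at most $C/n$.

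*A good event.* Let $I$ be the set of indices $i$ such that $X_i$ is one of the $p_j$ and occurs only once in the sample. Then $|I|/n\to e^{-1/3}/3>1/5$ in probability. Define

$$K^2=\sum_x\frac1{\mu(x)}\Big(\frac1n\sum_{i:X_i=x}\varepsilon_i\Big)^2 .$$

We have $\mathbb EK^2=(n+2)/n\le2$, and $|n^{-1}\sum_i\varepsilon_iv(X_i)|\le K\|v\|$ for every function $v$. For large $n$, with probability at least $3/4$,

$$\sum_{i\in I}\varepsilon_i^2\ge n/5,\qquad K\le4,\qquad|\bar Y_z-\rho|\le\rho .$$

On this event, suppose that for some $\lambda\ge0$ a minimizer satisfies $\|\hat f-f^*\|\le\rho/10$. Then

$$|\hat f(o)|\le\rho/5,\qquad|\hat f(z)-\rho|\le\rho/5,\qquad\sum_j\hat f(p_j)^2\le3n\rho^2/100 .$$

We derive a contradiction. By Proposition 3.2, $\hat\theta$ may be compared with networks of any width.

*The penalty must be large.* The residuals $u=(Y_i-\hat f(X_i))_{i\in I}$ satisfy

$$\|u\|_2\ge\sqrt{n/5}-\sqrt{3n}\,\rho/10\ge\sqrt n/3 .$$

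There is a linear function $h$, with a unit weight vector, that equals $u_i/(\sqrt2\|u\|_2)$ at $X_i$ for $i\in I$ and vanishes on the rest of the sample. Written as $\sigma(h)-\sigma(-h)$, it has norm $2$. Comparing $\hat f$ with $\hat f+th$ as $t\downarrow0$ gives $\|u\|_2/(\sqrt2\,n)\le2\lambda$. Hence

$$\lambda\ge\lambda_0:=1/(9\sqrt n).$$

*A large penalty removes the signal.* Comparison with $f^*$ gives $\lambda\hat\nu\le\lambda+K\|\hat f-f^*\|$, so $\hat\nu\le1+\rho/\lambda$.

Set coordinate $n+1$ of every first-layer weight to zero, and let $\nu'$ be the new norm. Put

$$U=\sum_k|\hat a_k||\hat w_{k,n+1}|\ \ge\ \frac{|\hat f(z)-\hat f(o)|}{\rho}\ \ge\ \frac35 .$$

Minkowski's inequality gives $\hat\nu^2\ge\nu'^2+U^2$. Therefore $\hat\nu-\nu'\ge U^2/(2\hat\nu)\ge1/(6\hat\nu)$.

On the sample, the modification changes only the value at $z$, which becomes $\hat f(o)$. The loss thus increases by at most $\frac12(\bar Y_z-\hat f(o))^2\le3\rho^2$. For large $n$ we have $\lambda_0\le\rho$, and optimality requires

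$$3\rho^2\ge\frac\lambda{6\hat\nu}\ge\frac{\lambda^2}{6(\lambda+\rho)}\ge\frac{\lambda_0^2}{12\rho}=\frac1{972\,n\rho}.$$

This says that $\rho^3\ge1/(2916n)$, whereas $\rho^3=1/(3375n)$. Hence every minimizer satisfies $\|\hat f-f^*\|^2>\rho^2/100$. ∎

## REFERENCES

ARTSTEIN, S., MILMAN, V. and SZAREK, S. J. (2004). Duality of metric entropy. *Ann. of Math.* **159** 1313–1328.

BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

BARRON, A. R. and KLUSOWSKI, J. M. (2019). Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.

BARTLETT, P. L. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* **44** 525–536.

BARTLETT, P. L., BOUSQUET, O. and MENDELSON, S. (2005). Local Rademacher complexities. *Ann. Statist.* **33** 1497–1537.

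BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press.

CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

DHILLON, P. S., FOSTER, D. P., KAKADE, S. M. and UNGAR, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.* **14** 1505–1511.

GOLOWICH, N., RAKHLIN, A. and SHAMIR, O. (2018). Size-independent sample complexity of neural networks. In *Conference on Learning Theory*.

HYERS, D. H. and ULAM, S. M. (1952). Approximately convex functions. *Proc. Amer. Math. Soc.* **3** 821–828.

JACOT, A., GOLIKOV, E., HONGLER, C. and GABRIEL, F. (2022). Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. In *Advances in Neural Information Processing Systems*.

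KALTON, N. J. (1978). The three space problem for locally bounded F-spaces. *Compositio Math.* **37** 243–276.

MILMAN, V. D. and SZAREK, S. J. (2000). A geometric lemma and duality of entropy numbers. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1745** 191–222. Springer.

NAKHLEH, J. and NOWAK, R. D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

NEYSHABUR, B., TOMIOKA, R. and SREBRO, N. (2015). Norm-based capacity control in neural networks. In *Conference on Learning Theory* 1376–1401.

OLIVEIRA, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* **15** 203–212.

ONGIE, G. and PARHI, R. (2026). Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

PARHI, R. and NOWAK, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* **69** 1125–1140.

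PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

ROSSET, S., SWIRSZCZ, G., SREBRO, N. and ZHU, J. (2007). $\ell_1$ regularization in infinite dimensional feature spaces. In *Conference on Learning Theory* 544–558.

SIEGEL, J. W. and XU, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24** 481–537.

WANG, H. and LIN, W. (2021). Harmless overparametrization in two-layer neural networks. arXiv:2106.04795, first version.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

YANG, Y. and ZHOU, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.* **25**.

YU, H. (2025). The mathematical theory of double descent as shrinkage, not overfitting: Matching bounds for path-regularized multilayer neural networks. arXiv:2503.02129.

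ZHANG, C., BENGIO, S., HARDT, M., RECHT, B. and VINYALS, O. (2017). Understanding deep learning requires rethinking generalization. In *International Conference on Learning Representations*.

ZHANG, K. and WANG, Y.-X. (2023). Deep learning meets nonparametric regression: Are weight-decayed DNNs locally adaptive? In *International Conference on Learning Representations*.
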